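\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\LDF}{\mathit{ComputeLDF}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On-the-Fly Discrepancy in the Best Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\LDF$ algorithm of Fan and Mitra bounds the divergence of trajectories by accumulating, along a simulation, the largest eigenvalue of the symmetric part of the Jacobian. This eigenvalue depends on the variables in which the model is written. We ask whether a change of variables can always bring the exponent of the algorithm arbitrarily close to the true divergence rate. We settle the question for smooth autonomous systems on compact forward invariant subsets of $\R^n$. For $n\le2$ the answer is yes. For every $n\ge3$ it is no: there is a system whose trajectories separate at most linearly, while the exponent exceeds a fixed positive constant in every smooth coordinate system. The answer becomes yes in all dimensions once a single decoupled state $\dot w=-cw$ is appended. With this one state, the Euclidean eigenvalue bound can be made as good as that of any given Riemannian metric, at every point of the invariant set and up to any tolerance. Smooth isometric embedding would use order $n^2$ extra states for this purpose. The results concern exponents, and give no useful control of multiplicative constants.
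\end{abstract}

\section{Introduction}

A discrepancy function turns one simulation into a bound on all trajectories that start nearby~\cite{DMV}. The exponent of this function governs the cost of verification. If the bound grows like $e^{\ell t}$, then reachtubes of a fixed width over a horizon $T$ call for about $e^{n\ell T}$ simulations of an $n$-dimensional system.

The algorithm $\LDF$ of Fan and Mitra~\cite{FM} obtains its exponent from the symmetric part of the Jacobian. Its authors point out that this can be far too pessimistic, even for a linear oscillator, and they repair their example by a linear change of variables. They also note that contraction metrics~\cite{LS} are more general. Indeed, a state-dependent metric can always come arbitrarily close to the true divergence rate. However, a general metric is curved, so it does not come from a change of variables and cannot be absorbed into the model.

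This leaves a basic question about the algorithm. \emph{Is its loss only an accident of the variables in which the model was written?} In other words, can each system be rewritten once, by a nonlinear change of coordinates, so that the unmodified algorithm has nearly the true worst-case exponent? This is weaker than asking for a flat metric with a good pointwise bound. The algorithm adds up local rates along a simulation, so a poor rate in one place may be repaid in another.

We answer the question for $C^\infty$ autonomous systems on a compact forward invariant set $K\subset\R^n$.
\begin{enumerate}
\item If $n\le2$, a change of coordinates suffices (Theorem~\ref{thm:plane}).
\item If $n\ge3$, it need not. A tube of closed orbits with varying period and one full twist forces an exponent above a constant $c_n>0$ in all coordinates, although the true rate can be zero (Theorem~\ref{thm:tube}). For $n\ge4$ our example is polynomial.
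\item In every dimension, a change of coordinates suffices after one decoupled state $\dot w=-cw$ is appended, with $c$ large enough. Moreover, any strict pointwise bound on $K$ given by a Riemannian metric can then be obtained with the Euclidean metric (Theorem~\ref{thm:main}). Nothing is assumed about equilibria, hyperbolicity or recurrence.
\end{enumerate}
Thus the number of extra states needed in the worst case is exactly zero for $n\le2$ and exactly one for $n\ge3$.

The positive results are existence theorems. The coordinates may have very large derivatives, and we make no claim about running times in practice. The negative result concerns the basic algorithm in one coordinate system. It does not cover variants that choose a new norm for each simulation. Earlier work is discussed in Section~\ref{sec:related}.

\section{Background}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $B_r(S)$ for the closed $r$-neighborhood of a point or set $S$, and $\cond(A)=\|A\|\|A^{-1}\|$. The order on symmetric matrices is $\preceq$. Smooth means $C^\infty$, and all diffeomorphisms and embeddings are smooth.

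We consider a system $\dot x=f(x)$ with $f:\R^n\to\R^n$ smooth. Its Jacobian is $J$, its trajectories are $\xi(x,t)$, and $D\xi(x,t)$ is the derivative in $x$. A dot on a function of $x$ denotes its derivative along $f$. We put
\[
\mu_f(x)=\lambda_{\max}\bigl(\tfrac12(J(x)+J(x)^\top)\bigr).
\]
Throughout, $K$ is a nonempty compact set with $\xi(K,t)\subseteq K$ for $t\ge0$. Only the values of a vector field near the invariant set matter, so we may multiply it by a cutoff to make it complete and globally Lipschitz. A diffeomorphism $\Phi$ transforms $f$ into $\Phi_*f=(D\Phi\, f)\circ\Phi^{-1}$.

\subsection{The Exponent of ComputeLDF}

A simulation from $x_0\in K$ consists of times $0=t_0<\dots<t_k=T$ and compact sets $R_i\ni\xi(x_0,t_i)$ of diameter at most $\epsilon$. The steps $\tau_i=t_i-t_{i-1}$ are at most $\tau$, and during step $i$ the trajectory lies in the convex hull of $R_{i-1}\cup R_i$.

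A \emph{run} of $\LDF$ takes a simulation, a Lipschitz constant $L_f$ and a radius $\Delta_0=\delta$. In step $i$ it bloats the hull by $(\Delta_{i-1}+\epsilon)e^{L_f\tau_i}$ to get a set $S_i$. It lets $b[i]$ be the value of $\mu_f$ at the center of $S_i$, plus a bound on the variation of $\frac12(J+J^\top)$ over $S_i$. It then sets
\[
\Delta_i=(\Delta_{i-1}+\epsilon)e^{b[i]\tau_i}.
\]
By \cite[Section~3.2]{FM}, $b[i]\ge\mu_f$ on $S_i$, and all trajectories from $B_\delta(x_0)$ lie in $S_i$ during step $i$. For upper bounds on $\Delta_i$ we assume that the variation bound tends to zero with the diameter of $S_i$, uniformly near $K$. Entrywise maximization has this property.

\begin{definition}
The \emph{true rate} and the \emph{LDF exponent} of $f$ on $K$ are
\[
\lambda(f,K)=\lim_{T\to\infty}\frac1T\max_{x\in K}\log\|D\xi(x,T)\|,\qquad
\Lambda(f,K)=\lim_{T\to\infty}\frac1T\max_{x\in K}\int_0^T\mu_f(\xi(x,t))\,dt .
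\]
For a diffeomorphism $\Phi$ we write $\Lambda_\Phi(f,K)=\Lambda(\Phi_*f,\Phi(K))$.
\end{definition}

Both limits exist by subadditivity. A discrepancy bound $Ce^{\ell t}\|x-x'\|$, valid for $x\in K$ and $x'$ close enough to $x$, must have $\ell\ge\lambda$. The true rate does not depend on coordinates, and $\log\|D\xi(x,T)\|\le\int_0^T\mu_f(\xi(x,t))\,dt$. Hence $\Lambda_\Phi\ge\lambda$, and our question is whether $\inf_\Phi\Lambda_\Phi=\lambda$.

The next lemma confirms that $\Lambda$ describes the algorithm. Its proof, like those of the other routine lemmas, is in the appendix.

\begin{lemma}\label{lem:run}
(a) Every run satisfies $\Delta_k\ge\delta\exp\int_0^T\mu_f(\xi(x,t))\,dt$ for all $x\in B_\delta(x_0)$.

(b) Let $\ell>\max(\Lambda(f,K),0)$. There are $C,r_0>0$, independent of $T$, such that every run with $\tau\le r_0$, $k\epsilon\le\delta$ and $C\delta e^{\ell T}\le r_0$ satisfies $\Delta_i\le C\delta e^{\ell t_i}$ for all $i$.
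\end{lemma}

The condition $k\epsilon\le\delta$ can always be met, since uniform steps allow $\epsilon=O(\tau^2)$.

\subsection{Metrics}

For a smooth field $M$ of symmetric matrices let $\Lie M=\dot M+J^\top M+MJ$. If $v(t)=D\xi(x,t)v$, then $\frac{d}{dt}\,v(t)^\top Mv(t)=v(t)^\top(\Lie M)v(t)$ along the trajectory. This applies to $v=f(x)$, for which $v(t)=f(\xi(x,t))$. We call $M$ a \emph{metric} if it is positive definite. Its local rate is
\[
\mu[M](x)=\max_{v\ne0}\frac{v^\top\Lie M(x)\,v}{2\,v^\top M(x)\,v}.
\]
An embedding $u$ induces the metric $M_u=Du^\top Du$. For a diffeomorphism $\Phi$, the chain rule gives
\begin{equation}\label{eq:pull}
\mu_{\Phi_*f}(\Phi(x))=\mu[M_\Phi](x).
\end{equation}
The following fact is classical; see \cite{GHK,KMP} for results of this kind.

\begin{lemma}\label{lem:metric}
For every $\ell>\lambda(f,K)$ there is a metric $M$ on $\R^n$ with $\mu[M]<\ell$ on $K$.
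\end{lemma}

\section{Transformation with One Extra State}\label{sec:one}

For a constant $c$, the \emph{extended system} on $\R^{n+1}$ is
\[
\hat f(x,w)=(f(x),-cw),\qquad \hat K=K\times\{0\}.
\]
A safety problem for $f$ with initial set $\Theta$ and unsafe set $\mathbb U$ is equivalent to the one for $\Phi_*\hat f$ with the sets $\Phi(\Theta\times\{0\})$ and $\Phi(\mathbb U\times\R)$.

In this section we fix a metric $M$ and a continuous function $\ell$ with $\mu[M]<\ell$ on $K$. After a cutoff, $K$ and the support of $f$ lie in the interior of a closed ball $\B$. We write $Z=\{x:f(x)=0\}$. An \emph{embedding} will mean an embedding of $\B$ into $\R^{n+1}$.

\subsection{The Construction}

The goal is an embedding $u$ with $\mu[M_u]<\ell$ on $K$. The new state $w$ will then be the signed distance from the hypersurface $u(\B)$.

The corrugations of Nash and Kuiper~\cite{Nash54,Kuiper} make $M_u$ uniformly close to $M$. This is not enough, because $\mu[M_u]$ involves $\dot M_u$, and the error oscillates rapidly. The starting point of our construction is that the oscillation does no harm when the ridges of the corrugation follow trajectories.

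\begin{definition}
A \emph{primitive form} is a matrix field $a^2\nabla h\nabla h^\top$, where $h$ is a smooth function without critical points on an open set $O\subseteq\R^n$, and $a\ge0$ is smooth with compact support in $O$. It is \emph{transverse} if $\dot h=0$ on $O$.
\end{definition}

Transverse forms cannot change the speed of a trajectory, and in general they are not available near equilibria. We therefore proceed in three steps.
\begin{enumerate}
\item Ordinary corrugations give the correct rate at the equilibria, where $\dot M_u=0$.
\item Sliding points along their own trajectories smooths the speed. This gives the correct rate in the direction of $f$.
\item Transverse corrugations add a large multiple of the metric that $M$ induces across trajectories. This gives the correct rate in all directions.
\end{enumerate}
The final metric is in general far from $M$. Only the bound on its rate is retained.

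\subsection{Analysis of the Construction}

We begin with two tools, proved in the appendix.

\begin{lemma}\label{lem:decomp}
(a) A smooth matrix field that is positive definite on $\B$ agrees on $\B$ with a finite sum of primitive forms.

(b) Let $Q_0$ be smooth and positive semidefinite on $\R^n\setminus Z$, with kernel $\R f$ at each point. Let $\alpha\ge0$ be smooth with compact support in $\R^n\setminus Z$. Then $\alpha^2Q_0$ is a finite sum of transverse primitive forms.
\end{lemma}

\begin{lemma}\label{lem:cut}
For all $r,\eta>0$ there is a smooth $\chi:\R^n\to[0,1]$, with compact support in $\R^n\setminus Z$, such that $\chi=1$ where $\|f\|\ge r$, and $|\dot\chi|,|\ddot\chi|\le\eta$ everywhere.
\end{lemma}

The first assertion of the next lemma is due to Nash and Kuiper. We go through its proof, in the form given in~\cite{CDS}, to obtain the second assertion.

\begin{lemma}\label{lem:corr}
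Let $u$ be an embedding, $Q$ a finite sum of primitive forms, and $\eta>0$. There is an embedding $\tilde u$ with $\|M_{\tilde u}-M_u-Q\|\le\eta$ on $\B$. If all the forms are transverse, we can also require $\|\Lie(M_{\tilde u}-M_u-Q)\|\le\eta$ on $\B$.
\end{lemma}

\begin{proof}
By \cite[Lemma~4.4]{CDS} there are $s_*>0$ and a smooth map $\Gamma:[0,s_*]\times\R\to\R^2$, $2\pi$-periodic in its second argument, with
\[
\Gamma(0,\cdot)=0,\qquad 2\Gamma_1'(s,\cdot)+\|\Gamma'(s,\cdot)\|^2=s^2,\qquad \|\Gamma'\|\le\tfrac12 .
\]
The prime denotes the derivative in the second argument.

First let $Q=a^2\nabla h\nabla h^\top$. Put $p=(\nabla h^\top M_u^{-1}\nabla h)^{1/2}$ and assume $ap\le s_*$. The vector $X=p^{-1}Du\,M_u^{-1}\nabla h$ is a unit tangent vector of $u(\B)$. Let $\nu$ be a smooth unit normal. For large $\kappa$ define
\[
u_\kappa=u+\frac1{\kappa p}\bigl(\Gamma_1(ap,\kappa h)X+\Gamma_2(ap,\kappa h)\nu\bigr),
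\]
with $u_\kappa=u$ outside the support of $a$. Then
\begin{equation}\label{eq:Du}
Du_\kappa=Du+p^{-1}(\Gamma_1'X+\Gamma_2'\nu)\nabla h^\top+\kappa^{-1}F_0(x,\kappa h).
\end{equation}
Here and below, the $F_i$ are smooth, periodic in the second argument, independent of $\kappa$, and zero outside the support of $a$. Since $Du^\top X=\nabla h/p$ and $Du^\top\nu=0$, we get
\[
M_{u_\kappa}=M_u+a^2\nabla h\nabla h^\top+\kappa^{-1}F_1(x,\kappa h)+\kappa^{-2}F_2(x,\kappa h).
\]
So the error is $O(1/\kappa)$. When we differentiate $F_i(x,\kappa h)$ along $f$, the only term that can grow with $\kappa$ is $\kappa\dot h\,F_i'$. It vanishes if $\dot h=0$. In that case $\Lie$ of the error is also $O(1/\kappa)$.

We check that $u_\kappa$ is an embedding for large $\kappa$. By Cauchy--Schwarz, $|\nabla h^\top v|\le p\|Du\,v\|$. So \eqref{eq:Du} gives $\|(Du_\kappa-Du)v\|\le\frac23\|Du\,v\|$, and $u_\kappa$ is an immersion. Suppose that $u_\kappa(x_\kappa)=u_\kappa(y_\kappa)$ with $x_\kappa\ne y_\kappa$ along a sequence $\kappa\to\infty$. Since $u_\kappa\to u$ uniformly, we may assume that $x_\kappa$ and $y_\kappa$ have a common limit $x$. Integration along the segment between them gives the contradiction
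\[
\|u_\kappa(x_\kappa)-u_\kappa(y_\kappa)\|\ge(\tfrac13-o(1))\,\|Du(x)(x_\kappa-y_\kappa)\|>0 .
\]

For a general $Q$, replace each form by $m$ copies with amplitude $a/\sqrt m$. Take $m$ so large that $ap/\sqrt m\le s_*/2$ for each form, with $p$ computed from the initial $u$. Add the copies one at a time. Choose the errors so small that they sum to less than $\eta$ and every intermediate metric is $\succeq M_u/4$. Then $p$ is never more than twice its initial value, so every step is allowed.
\end{proof}

Next we carry out the first two steps of the construction.

\begin{lemma}\label{lem:speed}
There is an embedding $u$ such that
\[
\mu[M_u]<\ell\ \text{ on }K\cap Z,\qquad f^\top(\Lie M_u)f<2\ell\,f^\top M_uf\ \text{ on }K\setminus Z .
\]
\end{lemma}

\begin{proof}
Multiplying $M$ by a positive constant does not change $\mu[M]$, so assume $M\succ I$ on $\B$. Choose $\gamma,t_*>0$ with $\mu[M](\xi(x,t))\le\ell(x)-3\gamma$ for $x\in K$ and $|t|\le t_*$. Fix a smooth probability density $\rho$ supported in $[-t_*,t_*]$. For a smooth function $g$ on $\R^n\setminus Z$ put $\bar g(x)=\int\rho(t)g(\xi(x,t))\,dt$. Then
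\begin{equation}\label{eq:avg}
\dot{\bar g}(x)=\int\rho(t)\,\dot g(\xi(x,t))\,dt=-\int\rho'(t)\,g(\xi(x,t))\,dt .
\end{equation}
The speed $s=(f^\top Mf)^{1/2}$ satisfies $\dot s\le\mu[M]s$. Hence $\dot{\bar s}\le(\ell-3\gamma)\bar s$ on $K\setminus Z$. Also, the ratio $s(\xi(x,t))/s(x)$ is bounded above and below for $x\notin Z$ and $|t|\le t_*$.

\emph{Step 1.} Apply Lemmas~\ref{lem:decomp}(a) and~\ref{lem:corr} to the inclusion $x\mapsto(x,0)$ and the field $M-I$. We get an embedding $u_0$ with $\|M_{u_0}-M\|\le\eta_0$, for any chosen $\eta_0>0$. Its speed $q=\|Du_0f\|$ satisfies $|q-s|\le\eta_0s$. By the last expression in \eqref{eq:avg},
\[
|\bar q-\bar s|+|\dot{\bar q}-\dot{\bar s}|\le C\eta_0\bar s ,
\]
with $C$ independent of $u_0$. On $Z$ we have $\Lie M_{u_0}=J^\top M_{u_0}+M_{u_0}J$, which contains no derivative of the metric. So for small $\eta_0$,
\begin{equation}\label{eq:far}
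\dot{\bar q}\le(\ell-\gamma)\bar q\ \text{ on }K\setminus Z,\qquad \mu[M_{u_0}]\le\ell-2\gamma\ \text{ on }K\cap Z.
\end{equation}
Fix such a $u_0$. By compactness there is $r>0$ with $\mu[M_{u_0}]\le\ell-\gamma$ on $K\cap\{\|f\|\le r\}$. In particular,
\begin{equation}\label{eq:near}
\dot q\le(\ell-\gamma)q\quad\text{on }K\cap\{0<\|f\|\le r\}.
\end{equation}

\emph{Step 2.} We now replace the speed $q$ by $\bar q$ away from $Z$. For $x\notin Z$ define
\[
A(x,t)=\int_0^tq(\xi(x,t'))\,dt',\qquad m(x)=\int\rho(t)A(x,t)\,dt .
\]
Then $\dot m=\bar q-q$, the ratio $|m|/q$ is bounded, and $\bar q/q$ is bounded above and below. Take $\chi$ from Lemma~\ref{lem:cut} for this $r$ and a small $\eta$.

The function $A(x,\cdot)$ has positive derivative, and $\chi(x)m(x)$ lies between $A(x,-t_*)$ and $A(x,t_*)$. So the equation
\[
A(x,\vartheta(x))=\chi(x)m(x)
\]
defines a smooth function with $|\vartheta|\le t_*$. It vanishes near $Z$, and we extend it by zero. Let $\psi(x)=\xi(x,\vartheta(x))$. Differentiating the equation along $f$ gives
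\begin{equation}\label{eq:newspeed}
\tilde q:=(1+\dot\vartheta)\,(q\circ\psi)=(1-\chi)q+\chi\bar q+\dot\chi m .
\end{equation}
For all small $\eta$, the ratio $\tilde q/q$ is bounded below by a positive constant independent of $\eta$. In particular $1+\dot\vartheta>0$.

On each nonconstant trajectory, $\psi$ acts by $t\mapsto t+\vartheta(\xi(x,t))$. This is an increasing bijection of $\R$, and it commutes with the shift by the period if the orbit is closed. Thus $\psi$ is a bijection of $\B$. Its derivative $D\xi(x,\vartheta)(I+f\nabla\vartheta^\top)$ has determinant $(1+\dot\vartheta)\det D\xi(x,\vartheta)>0$. So $\psi$ is a diffeomorphism of $\B$, and $u=u_0\circ\psi$ is an embedding.

Near $Z$ we have $u=u_0$, so the first claim follows from \eqref{eq:far}. Since $D\psi\,f=(1+\dot\vartheta)f\circ\psi$, the speed $\|Du\,f\|$ equals $\tilde q$. By \eqref{eq:far}, \eqref{eq:near} and \eqref{eq:newspeed}, on $K\setminus Z$,
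\[
\dot{\tilde q}=(1-\chi)\dot q+\chi\dot{\bar q}+2\dot\chi(\bar q-q)+\ddot\chi m\le(\ell-\gamma+C'\eta)\,\tilde q ,
\]
where $C'$ does not depend on $\eta$. Take $\eta<\gamma/C'$. The second claim follows because $f^\top(\Lie M_u)f=2\tilde q\dot{\tilde q}$.
\end{proof}

For the third step, we show that what is still missing can be supplied by transverse forms.

\begin{lemma}\label{lem:stretch}
For $u$ as in Lemma~\ref{lem:speed}, there is a finite sum $Q$ of transverse primitive forms with $\mu[M_u+Q]<\ell$ on $K$.
\end{lemma}

\begin{proof}
On $\R^n\setminus Z$ let
\[
Q_0=M-\frac{Mff^\top M}{f^\top Mf},\qquad\text{so that}\qquad v^\top Q_0v=\min_{z\in v+\R f}z^\top Mz .
\]
Fix $x$ and $v$, let $z$ be the minimizer, and transport both vectors by $D\xi(x,t)$. Their difference remains a multiple of $f$. Hence $v(t)^\top Q_0v(t)\le z(t)^\top Mz(t)$ for all $t$, with equality at $t=0$. The two derivatives at $t=0$ therefore agree, which proves
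\[
\Lie Q_0\preceq2\mu[M]\,Q_0 .
\]

Choose $\gamma,r>0$ such that $\mu[M]\le\ell-\gamma$ on $K$ and $\mu[M_u]\le\ell-\gamma$ on $K_0=K\cap\{\|f\|\le r\}$. On $K_1=K\cap\{\|f\|\ge r\}$ consider
\[
P_0=2\ell Q_0-\Lie Q_0\succeq2\gamma Q_0,\qquad P_1=2\ell M_u-\Lie M_u .
\]
We argue as in Finsler's lemma. The pairs $(x,v)$ with $x\in K_1$, $\|v\|=1$ and $v^\top P_1v\le0$ form a compact set. By Lemma~\ref{lem:speed}, $v$ is not parallel to $f(x)$ for any such pair. So $v^\top P_0v$ has a positive lower bound on this set. We can therefore fix $N>0$ with $P_1+\sinh^2(N)P_0\succ0$ on $K_1$.

Take $\chi$ from Lemma~\ref{lem:cut} for this $r$ and a small $\eta$, and let $Q=\sinh^2(N\chi)\,Q_0$. By Lemma~\ref{lem:decomp}(b), $Q$ is a finite sum of transverse forms. On $K_1$ we have $\chi=1$ and $\dot\chi=0$, so $\mu[M_u+Q]<\ell$ there. The same holds on $K\cap Z$, since $Q$ vanishes near $Z$. On $K_0\setminus Z$,
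\[
\Lie(M_u+Q)\preceq2(\ell-\gamma)(M_u+Q)+2N\eta\cosh^2(N\chi)\,Q_0 .
\]
Choose $C\ge1$ with $M\preceq CM_u$ on $K$. Then $\cosh^2(N\chi)Q_0=Q_0+Q\preceq C(M_u+Q)$. So it suffices to take $\eta<\gamma/(NC)$.
\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:main}
Let $f$ be a smooth vector field on $\R^n$ and $K$ a compact forward invariant set. Let $M$ be a metric, $\ell$ a continuous function and $c$ a constant, with $\max(\mu[M],-c)<\ell$ on $K$. Then there is a diffeomorphism $\Phi$ of $\R^{n+1}$ such that
\[
\mu_{\Phi_*\hat f}(\Phi(x,0))<\ell(x)\qquad\text{for all }x\in K.
\]
Consequently, if $c\ge-\lambda(f,K)$, then $\inf_\Phi\Lambda_\Phi(\hat f,\hat K)=\lambda(f,K)$.
\end{theorem}

\begin{proof}
Take $u$ and $Q$ from Lemmas~\ref{lem:speed} and~\ref{lem:stretch}. The rate of a metric at a point depends continuously on the metric and on its image under $\Lie$ at that point. So Lemma~\ref{lem:corr} gives an embedding $\tilde u$ with $\mu[M_{\tilde u}]<\ell$ on $K$. Let $\nu$ be its unit normal and put
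\[
\Phi(x,w)=\tilde u(x)+w\,\nu(x).
\]
For small $w_0>0$ this map embeds $\B\times[-w_0,w_0]$. Restrict it to a solid ellipsoid in this set that contains $\hat K$ in its interior. Every embedding of a closed $m$-dimensional ball into $\R^m$ extends to a diffeomorphism of $\R^m$~\cite{Palais}. So the restriction extends to a diffeomorphism of $\R^{n+1}$, which we still call $\Phi$.

On $w=0$ near $\hat K$ we have $M_\Phi=\diag(M_{\tilde u},1)$. The field $\hat f$ is tangent to $w=0$ and has Jacobian $\diag(J,-c)$. Hence, for the extended system, $\Lie M_\Phi=\diag(\Lie M_{\tilde u},-2c)$ there. By \eqref{eq:pull},
\[
\mu_{\Phi_*\hat f}(\Phi(x,0))=\max(\mu[M_{\tilde u}](x),-c)<\ell(x).
\]

For the last statement, let $\ell>\lambda(f,K)$ be a constant and take $M$ from Lemma~\ref{lem:metric}. This gives $\Lambda_\Phi(\hat f,\hat K)<\ell$. Conversely, $\Lambda_\Phi(\hat f,\hat K)\ge\lambda(\hat f,\hat K)\ge\lambda(f,K)$ for every $\Phi$.
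\end{proof}

\section{Transformation without Extra States}

\subsection{Planar Systems}

In the plane the extra state can be omitted. The reason is that a scalar factor in the metric cancels when rates are added along a simulation.

\begin{theorem}\label{thm:plane}
If $n\le2$, then $\inf_\Phi\Lambda_\Phi(f,K)=\lambda(f,K)$ for every smooth $f$ and compact forward invariant $K$. Here $\Phi$ ranges over the diffeomorphisms of $\R^n$.
\end{theorem}

\begin{proof}
For $n=1$ we have $\log|D\xi(x,T)|=\int_0^T\mu_f(\xi(x,t))\,dt$, so $\Lambda=\lambda$. Let $n=2$ and $\ell>\lambda(f,K)$. Take $M$ from Lemma~\ref{lem:metric}, and modify it away from $K$ so that $M=I$ outside a compact set. Its Beltrami coefficient is then smooth and compactly supported. By the theorem on isothermal coordinates \cite[Chapter~5]{AIM}, there are a diffeomorphism $\Phi$ of $\R^2$ and a smooth function $g$ with $M_\Phi=e^{2g}M$. Thus $\mu[M_\Phi]=\mu[M]+\dot g$. Its integral along a trajectory in $K$ over $[0,T]$ is at most $\ell T+2\max_K|g|$. By \eqref{eq:pull}, $\Lambda_\Phi(f,K)\le\ell$.
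\end{proof}

\subsection{Defining Twisted Tubes}\label{sec:examples}

Now let $n\ge3$. Each component of $GL_n(\R)$ has fundamental group $\mathbb Z/2$. One full turn in a $2$-plane represents the nontrivial class, and the class of a pointwise product of loops is the sum of their classes. Let $\mathbb T=\R/2\pi\mathbb Z$, and let $\mathbb D$ be the closed unit ball of $\R^{n-1}$.

\begin{definition}
A \emph{twisted tube} of $f$ is an embedding $\iota:\mathbb T\times\mathbb D\to\R^n$ such that
\begin{enumerate}
\item in the coordinates $(\theta,y)$ given by $\iota$, the system is $\dot\theta=1+\|y\|^2/4$, $\dot y=0$;
\item the loop $\theta\mapsto D\iota(\theta,0)$ is contractible in $GL_n(\R)$.
\end{enumerate}
We use the same name for the image of $\iota$. The orbit $y=0$ is the \emph{core}.
\end{definition}

For an ordinary solid torus of revolution, the loop in the second condition makes one full turn and is not contractible. One twist about the core makes it contractible. If $\Phi$ is a diffeomorphism of $\R^n$, then $\Phi\circ\iota$ is a twisted tube of $\Phi_*f$. Indeed, the core is contractible in $\R^n$, so the loop $D\Phi(\iota(\theta,0))$ is contractible.

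For $n\ge4$, an example is a pair of oscillators with a common frequency that depends on the amplitudes. On $\mathbb C^2\times\R^{n-4}$ take
\begin{equation}\label{eq:osc}
\dot z_1=i\omega z_1,\quad \dot z_2=i\omega z_2,\quad \dot\zeta=0,\qquad \omega=1+(|z_1|^2-1)^2+|z_2|^2+\|\zeta\|^2 .
\end{equation}
This polynomial system has the twisted tube
\[
\iota(\theta,y)=\Bigl(\sqrt{1+y_1/2}\;e^{i\theta},\ \tfrac12(y_2+iy_3)e^{i\theta},\ \tfrac12(y_4,\dots,y_{n-1})\Bigr),
\]
since $D\iota(\theta,0)$ makes one turn in each of two planes. The ball $K=B_3(0)$ is invariant and contains the tube.

For $n=3$ and $\|y\|<2$, let $\iota(\theta,y)$ be the point with cylindrical coordinates $(r,\theta,z)$, where
\[
(r-1)+iz=\tfrac12(y_1+iy_2)e^{i\theta}.
\]
Again $D\iota(\theta,0)D\iota(0,0)^{-1}$ is a product of two full turns. Let $f$ be given by $\dot\theta=\omega(y)$, $\dot y=0$, and by zero outside the image of $\iota$. Here $\omega$ is smooth, equals $1+\|y\|^2/4$ on $\mathbb D$, and vanishes for $\|y\|\ge3/2$. We again take $K=B_3(0)$.

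In both examples the flow advances an angle by $t\omega$, and $\omega$ is conserved. Hence $\|D\xi(x,t)\|=O(1+t)$ on $K$. Since $K$ contains closed orbits, $\lambda(f,K)=0$.

\subsection{Analysis of Twisted Tubes}

The plan is as follows. A small LDF exponent makes certain flows supported in the tube nearly conformal. Nearly conformal maps are nearly rigid, so the tube must move like a solid of revolution. This contradicts the twist.

On the tube let $a=\|y\|^2$ and $\omega=1+a/4$, and let $\Psi_\sigma$ be the shift $\theta\mapsto\theta+\sigma$. Let $\beta:[0,1]\to[0,1]$ be smooth and zero near $1$. Define
\[
G^\beta_\sigma(x)=\Psi_{\sigma\beta(a(x))}(x)
\]
on the tube, and $G^\beta_\sigma(x)=x$ elsewhere. These maps form a flow of orientation-preserving diffeomorphisms of $\R^n$.

\begin{lemma}\label{lem:qc}
Let $0<\eta\le1$. Suppose that on every orbit of the tube, the integral of $\mu_f$ over one period is at most $\eta$. Then $\cond(DG^\beta_\sigma)\le e^{C\eta}$ on $\R^n$ for $0\le\sigma\le4\pi$, where $C$ depends only on $n$ and $\beta$.
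\end{lemma}

\begin{proof}
Fix $x$ in the tube, with period $p=2\pi/\omega(x)\in[8\pi/5,2\pi]$. Let $V=f/\omega$ and $P=V(x)\nabla\omega(x)^\top$. Since $V\perp\nabla\omega$, we have $P^2=0$. Therefore $\cond(I+tP)\le(1+|t|\|P\|)^2$ for all $t$. Differentiating $\xi(x,t)=\Psi_{t\omega(x)}(x)$ gives
\begin{equation}\label{eq:shear}
D\xi(x,t)=(D\Psi_{t\omega(x)})(x)\,(I+tP).
\end{equation}
In particular $D\xi(x,p)=I+pP$, so $\|I+pP\|\le e^\eta$. If $P\ne0$, evaluate the quadratic form of $I+pP$ on the unit vector that bisects $V$ and $\nabla\omega$. This gives $1+p\|P\|/2\le e^\eta$. Hence $p\|P\|\le4\eta$.

Since $\det(I+pP)=1$, the integral of $\tr J$ over one period is zero. Let $\mu_f=\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the symmetric part of $J$. Then $0\le\mu_1-\mu_n\le n\mu_1-\tr J$. So for $0\le t\le p$,
\[
\log\cond(D\xi(x,t))\le\int_0^p(\mu_1-\mu_n)(\xi(x,t'))\,dt'\le n\eta .
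\]
By \eqref{eq:shear}, $\cond(D\Psi_\sigma(x))\le e^{(n+8)\eta}$ for all $\sigma$. The lemma now follows from
\[
DG^\beta_\sigma(x)=(D\Psi_{\sigma\beta(a(x))})(x)\,\bigl(I+4\sigma\beta'(a(x))P\bigr).\qedhere
\]
\end{proof}

The rigidity that we need is classical. Quasiconformal homeomorphisms of $\R^n$ that fix two given points and have uniformly bounded dilatation form a compact family, and the dilatation is lower semicontinuous \cite[Sections 19--21 and 37]{Vai}. A homeomorphism of $\R^n$ with dilatation one is a similarity~\cite{Geh}. After composing with rotations, these facts give the following statement.

\begin{theorem}[\cite{Geh,Vai}]\label{thm:rigid}
Let $G_j$ be orientation-preserving diffeomorphisms of $\R^n$ with $\sup_x\cond(DG_j(x))\to1$. Suppose that $G_j(0)=0$ and that each $G_j$ maps some unit vector to a unit vector. Then a subsequence converges, uniformly on compact sets, to an element of $SO(n)$.
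\end{theorem}

To compare different scales, let $D_rG(x)$ be the matrix with columns $(G(x+re_i)-G(x))/r$ for $r>0$, and let $D_0G=DG$.

\begin{corollary}\label{cor:diff}
There is $\eta_n>0$ with the following property. If $G$ is an orientation-preserving diffeomorphism of $\R^n$ with $\cond(DG)\le1+\eta_n$ everywhere, then $D_rG(x)$ is invertible for all $x$ and all $r\ge0$.
\end{corollary}

\begin{proof}
Otherwise take counterexamples $(G_j,x_j,r_j)$ whose condition numbers tend to $1$. Necessarily $r_j>0$. Apply Theorem~\ref{thm:rigid} to the maps
\[
z\mapsto\frac{G_j(x_j+r_jz)-G_j(x_j)}{\|G_j(x_j+r_je_1)-G_j(x_j)\|}.
\]
The images of $e_1,\dots,e_n$ are linearly dependent for every $j$, but along a subsequence they converge to an orthonormal basis. This is impossible.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:tube}
For every $n\ge3$ there is $c_n>0$ such that every twisted tube of a smooth system $f$ on $\R^n$ contains an orbit on which the time average of $\mu_f$ exceeds $c_n$. In particular, the examples of Section~\ref{sec:examples} satisfy
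\[
\lambda(f,K)=0\qquad\text{and}\qquad\Lambda_\Phi(f,K)>c_n\ \text{ for every diffeomorphism $\Phi$ of $\R^n$}.
\]
\end{theorem}

\begin{proof}
The second statement follows from the first, applied to $\Phi_*f$. Suppose that the first is false. Then there is a sequence of systems with twisted tubes that satisfy the hypothesis of Lemma~\ref{lem:qc} with $\eta\to0$. We index them by $j$, and often omit the index.

Let $U_j$ be the interior of the tube and $E_j=\R^n\setminus U_j$. We have $\pi_1(U_j)=\mathbb Z$, and each orbit in $U_j$ has class $1$. The set $E_j$ is unbounded. It is connected, because its boundary $\mathbb T\times S^{n-2}$ is connected. Fix two functions $\beta_1,\beta_2$ as above with
\[
\beta_1(0)=1,\qquad\beta_1(\tfrac12)=\tfrac12,\qquad\beta_2=1\text{ on }[0,\tfrac12].
\]

\emph{Step 1: the flows are close to rotations.} A similarity does not change the values of $\mu_f$ along orbits. So we may assume that a fixed unit vector $x_0$ lies on every core, and that $0$ is a point of $E_j$ nearest to $x_0$. Then the open unit ball about $x_0$ lies in $U_j$. Since $E_j$ is connected and unbounded, it contains a unit vector.

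Pass to a subsequence along which $\dist(\cdot,E_j)$ converges locally uniformly. The limit is $\dist(\cdot,E)$ for a closed set $E\ni0$. Let $L$ be the linear span of $E$, and let $H$ be the group of elements of $SO(n)$ that fix $L$ pointwise. We claim that
\begin{equation}\label{eq:close}
\min_{R\in H}\ \max_{\|x\|\le2}\|G^\beta_\sigma(x)-Rx\|\longrightarrow0\qquad(j\to\infty),
\end{equation}
uniformly in $\sigma\in[0,4\pi]$ and $\beta\in\{\beta_1,\beta_2\}$. Indeed, all these maps fix $E_j$ pointwise. By Lemma~\ref{lem:qc} and Theorem~\ref{thm:rigid}, any sequence of them with $j\to\infty$ has a subsequence that converges to a rotation. This rotation fixes $E$ pointwise, so it belongs to $H$. From now on $j$ is large.

\emph{Step 2: the rotations act in one plane.} The core is the loop $G^{\beta_1}_\sigma(x_0)$, $0\le\sigma\le2\pi$. By \eqref{eq:close}, it lies within $o(1)$ of the set $\Sigma=Hx_0$. If $\Sigma=\{x_0\}$, the core would lie in a ball inside $U_j$ and would be contractible there. So $\Sigma$ is a round sphere of dimension $\dim L^\perp-1\ge1$ and radius $d=\dist(x_0,L)\in(0,1]$.

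The compact set $W=B_{d/2}(\Sigma)$ is disjoint from $L$, hence from $E$. So $W\subset U_j$. The set $W$ contains the core and deformation retracts onto $\Sigma$. Therefore $\Sigma$ is not simply connected. It is a circle, and $H$ consists of the rotations $R_\alpha$ of the plane $L^\perp$. If the core winds $m$ times around $W$, then its class in $\pi_1(U_j)$ is $m$ times the class of $\Sigma$. Hence $m=\pm1$.

\emph{Step 3: we have $a<1/2$ on $\Omega=B_{d/4}(x_0)$.} Otherwise, since $a(x_0)=0$, some $x'\in\Omega$ has $a(x')=1/2$. Consider the loops $G^{\beta_1}_\sigma(x_0)$ and $G^{\beta_1}_\sigma(x')$ for $0\le\sigma\le4\pi$. Their classes in $\pi_1(U_j)$ are $2$ and $1$. But by \eqref{eq:close}, for each $\sigma$ both points lie in one ball $B_{d/2}(Rx_0)\subset W$ with $R\in H$. So the straight-line homotopy between the loops stays in $U_j$, which is impossible.

\emph{Step 4: the twist.} Write $G_\sigma=G^{\beta_2}_\sigma$. By Step~3, $G_\sigma=\Psi_\sigma$ on $\Omega$, so $G_0$ and $G_{2\pi}$ are both the identity there. Thus for each $r\in[0,d/4]$,
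\[
\sigma\mapsto D_rG_\sigma(x_0),\qquad0\le\sigma\le2\pi,
\]
is a closed loop. By Corollary~\ref{cor:diff}, these loops form a homotopy in $GL_n(\R)$. Write $x_0=\iota(\theta_0,0)$. At $r=0$ the loop is $D\iota(\theta_0+\sigma,0)D\iota(\theta_0,0)^{-1}$, which is contractible because the tube is twisted.

Choose a continuous angle $\alpha(\sigma)$ such that $R_{\alpha(\sigma)}x_0$ is the point of $\Sigma$ nearest to $G_\sigma(x_0)$. Evaluating \eqref{eq:close} at $x_0$ shows that the minimizing rotation is $R_{\alpha(\sigma)}+o(1)$. Since $d$ does not depend on $j$, it follows that
\[
D_{d/4}G_\sigma(x_0)=R_{\alpha(\sigma)}+o(1),
\]
uniformly in $\sigma$. So the loop at $r=d/4$ is homotopic to $R_{\alpha(\sigma)}$. This loop makes $m=\pm1$ full turns in a plane and is not contractible. We have reached a contradiction.
\end{proof}

In both examples $K$ is a ball. By the extension theorem of~\cite{Palais}, the bound therefore also holds for coordinates defined only in a neighborhood of $K$.

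\section{Number of Simulations}

We translate the theorems into the cost of computing reachtubes. For $r>0$, let $\mathcal N(T,r)$ be the least number of runs with horizon $T$ such that all radii $\Delta_i$ are at most $r$ and the initial balls $B_\delta(x_0)$ cover the invariant set. Different runs may use different $\delta$, $\epsilon$ and $\tau$.

\begin{corollary}
Let $f$ be smooth, let $K\subset\R^n$ be compact and forward invariant, and fix $r>0$.

(a) For every $\ell>\max(\lambda(f,K),0)$ and $c\ge0$, there are coordinates for the extended system in which $\mathcal N(T,r)=O(e^{n\ell T})$. If $n\le2$, such coordinates exist for $f$ itself.

(b) If $n\ge3$ and $K$ contains a twisted tube, then $\mathcal N(T,r)=\Omega(e^{nc_nT})$ after every diffeomorphism of $\R^n$.

The implied constants may depend on the coordinates, but not on $T$.
\end{corollary}

\begin{proof}
(a) Theorems~\ref{thm:main} and~\ref{thm:plane} give coordinates with LDF exponent below $\ell$. By Lemma~\ref{lem:run}(b), balls of radius $\delta=C^{-1}\min(r,r_0)e^{-\ell T}$ are admissible. The transformed invariant set is a Lipschitz image of $K\subset\R^n$, so $O(\delta^{-n})$ such balls cover it.

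(b) Work in the new coordinates. By Theorem~\ref{thm:tube} and continuity, the tube contains a nonempty open set $O$ of points whose orbits have average rate above $c_n$. On $O$ we have $\int_0^T\mu_f(\xi(x,t))\,dt\ge c_nT-C$. By Lemma~\ref{lem:run}(a), every admissible ball that meets $O$ has $\delta\le re^{C-c_nT}$. Comparing volumes gives the claim.
\end{proof}

For the oscillators \eqref{eq:osc}, the number of runs thus grows at a fixed positive exponential rate in all coordinates on $\R^n$. With one more state, that rate can be made as small as we like.

\section{Related Work}\label{sec:related}

Discrepancy functions were introduced in~\cite{DMV}. Maidens and Arcak~\cite{MA} compute reachtubes from matrix measures. Later methods tighten the bounds of~\cite{FM} by adapting the norm along each simulation, through semidefinite programming~\cite{FKJM} or the Cauchy--Green tensor~\cite{Cyr}. These works change the algorithm, whereas we keep the algorithm and optimize over presentations of the model. Liu, Tabbara, Sibai and Mallada~\cite{LTSM} prove sample bounds proportional to $e^{n\mu T}$ for reachability from independent endpoints, where $\mu$ is a one-sided Lipschitz constant. Their lower bound is minimax over a class of problems and uses dynamics that really expand at rate $\mu$. Ours is specific to $\LDF$ and holds for a system of true rate zero.

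Lohmiller and Slotine~\cite{LS} already observe that the differential coordinates of contraction analysis need not be integrable. Riemannian metrics are known to recover intrinsic growth rates up to any tolerance~\cite{GHK,KMP}. One can combine this with smooth isometric embedding~\cite{Nash56}, which is available in dimension $(n+2)(n+3)/2$~\cite{Gro}, to obtain the conclusion of Theorem~\ref{thm:main} with order $n^2$ extra states. We know of no earlier general bound of smaller order. Theorem~\ref{thm:main} reduces the number to one, and Theorem~\ref{thm:tube} shows that one is optimal for $n\ge3$.

Linearization gives good coordinates for special systems, for example in the basin of an exponentially stable equilibrium~\cite{LM}. Kvalheim and Arathoon~\cite{KA} study which flows embed in linear ones. This is a strong restriction on the dynamics, and our positive results do not need it.

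The corrugation formula and the decomposition into primitive forms are those of Nash and Kuiper~\cite{Nash54,Kuiper}, as presented by Conti, De Lellis and Sz\'ekelyhidi~\cite{CDS}. What we add is the use of phases that are constant along trajectories, and the reduction to that case in Lemmas~\ref{lem:speed} and~\ref{lem:stretch}. Theorem~\ref{thm:plane} is a direct application of isothermal coordinates. The idea that entangled orbits bound a conformally invariant quantity from below, in all coordinates, comes from the work of Freedman and He~\cite{FH} on the energy of divergence-free fields. It suggested our examples. Our proof uses a framing modulo two in place of linking numbers, which is why it also works when $n>3$.

\section{Conclusions and Future Work}

For smooth autonomous systems on compact forward invariant sets, the gap between the exponent of $\LDF$ and the true rate can be made arbitrarily small by rewriting the model. In dimensions one and two a change of variables is enough. In each higher dimension one extra state is always enough, and is sometimes necessary.

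Several questions remain. The constant $c_n$ comes from a compactness argument and is not explicit. Our obstruction uses an open set of closed orbits, and we do not know whether a generic system needs the extra state. Finally, practical use would require bounds on the derivatives of $\Phi$ in terms of the tolerance, since these derivatives limit the step size and the radius of each run.

\appendix
\section{Appendix: Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
(a) During step $i$ the trajectory from $x$ lies in $S_i$, where $\mu_f\le b[i]$. Also $\Delta_i\ge\Delta_{i-1}e^{b[i]\tau_i}$. Multiplying over $i$ gives the claim.

(b) Choose $\eta>0$ with $\Lambda(f,K)<\ell-\eta$. There is $C_0\ge0$ with
\[
\int_0^t\mu_f(\xi(x,t'))\,dt'\le C_0+(\ell-\eta)t\qquad\text{for all }x\in K,\ t\ge0 .
\]
Put $C=2e^{C_0}$. If $\tau$, $\epsilon$ and $\Delta_{i-1}$ are at most $r_0$, then $S_i$ has diameter $O(r_0)$. For small $r_0$ this implies $b[i]\le\mu_f(\xi(x_0,t))+\eta$ throughout step $i$.

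We use induction on $i$. The hypotheses give $\epsilon\le\delta\le r_0$. If the claimed bound holds before step $i$, then $\Delta_0,\dots,\Delta_{i-1}\le r_0$. Since $K$ is forward invariant and $\ell>0$, we get $\sum_{j=m}^ib[j]\tau_j\le C_0+\ell t_i$ for every $1\le m\le i$. Unrolling the recursion gives
\[
\Delta_i\le(\delta+i\epsilon)e^{C_0+\ell t_i}\le C\delta e^{\ell t_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
Let $Y_t(x)=D\xi(x,t)^\top D\xi(x,t)$. The flow property gives $\Lie Y_t=\partial_tY_t$. Choose $T>0$ with $Y_T\prec e^{2\ell T}I$ on $K$, and put $M=\int_0^Te^{-2\ell t}Y_t\,dt$. Integration by parts gives
\[
\Lie M=2\ell M+e^{-2\ell T}Y_T-I\prec2\ell M\quad\text{on }K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
By \cite[Lemma~5.2]{CDS}, every positive definite matrix has a neighborhood in which each symmetric matrix $A$ can be written as $\sum_jL_j(A)v_jv_j^\top$. Here the $v_j$ are finitely many fixed unit vectors, and the $L_j$ are linear functions that are positive on the neighborhood.

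(a) This gives a decomposition near each point of $\B$, with phases $h_j(x)=v_j^\top x$ and smooth positive coefficients. Cover $\B$ by finitely many such neighborhoods. Choose smooth $\phi_i\ge0$, compactly supported in them, with $\sum_i\phi_i^2=1$ on $\B$. Multiply the local decompositions by $\phi_i^2$ and add.

(b) If $n=1$, then $Q_0=0$. Otherwise, near a point outside $Z$ choose flow-box coordinates $(y_0,y_1,\dots,y_{n-1})$ in which $f=\partial/\partial y_0$. Then $Q_0=\sum_{i,j\ge1}A_{ij}\nabla y_i\nabla y_j^\top$ with $A$ smooth and positive definite. Decompose $A$ as above. The resulting phases are linear combinations of $y_1,\dots,y_{n-1}$, so they are constant along trajectories. Patch over the support of $\alpha$ as in (a), and multiply by $\alpha^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
We have $\dot f=Jf$ and $\ddot f=(\dot J+J^2)f$. Since $f$ has compact support, both are bounded by a constant times $\|f\|$. Hence $g=\log(\|f\|/r)$ has bounded $\dot g$ and $\ddot g$ on $\R^n\setminus Z$. Let $\chi_0:\R\to[0,1]$ be smooth, zero on $(-\infty,-1]$ and one on $[0,\infty)$. Put $\chi=\chi_0(g/\kappa)$ outside $Z$ and $\chi=0$ on $Z$. This function is smooth and is supported in the compact set $\{\|f\|\ge re^{-\kappa}\}$. It equals $1$ where $\|f\|\ge r$, and $\dot\chi$ and $\ddot\chi$ are $O(1/\kappa)$. Take $\kappa$ large.
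\end{proof}

\end{document}
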